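# Sharp Deadlines for Convex Temporal Logic Tasks in Fully Actuated Linear Systems under Two Sensor Attack Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that knows one of two sensor sets is compromised can toss a coin and ignore one of them. We determine when it can do better. We consider linear systems with a known initial state and nondegenerate Brownian noise, a causal omniscient adversary, and tasks made of timed convex reach-avoid sub-tasks. We assume full actuation, unconstrained inputs, and arbitrarily accurate sensors that still measure the whole state when either set is removed. We prove that a satisfaction probability above 1/2 is achievable if and only if a certain barrier function exists on the gap between the two state estimates. If the sensors outside both sets leave at most one dimension unobservable, such a function always exists. If they leave two or more, and the drift vanishes on these dimensions, there is a sharp finite deadline. For staying in a bounded convex set, it is the extinction time of the mean curvature flow of a slice of the set's difference body. From then on, the optimal probability is exactly 1/2. For a planar single integrator with noise level $\sigma$, two position receivers, and safe set $G$, the deadline is $\mathrm{area}(G-G)/(4\pi\sigma^2)$.

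## I. Introduction

A cyber-physical system that executes a temporal logic task relies on sensors that an adversary may control. Niu, Li, and Clark [1] gave an abstraction-free controller for this situation. It runs one filter for each *fault pattern*, that is, each set of sensors that might be compromised, and it serves all the resulting estimates for as long as it can. When two estimates conflict, a *baseline* filter that ignores both patterns decides between them. The guarantee in [1] is conditioned on the baseline staying close to the honest filter.

The baseline can, however, be blind to the directions in dispute. A robot with two position receivers, either of which may be spoofed, has no third receiver to consult. It can trust one at random and succeed about half of the time. It also has some evidence: it knows where it started, and the honest estimate must move as the process noise dictates. We ask when this evidence has any value.

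One might expect that it always does, because Brownian noise stays small over any finite horizon with positive probability. This is correct when the baseline is blind in one dimension. It fails in two. There, the adversary can report a phantom trajectory that has exactly the right law and is certain to be far from the true trajectory by a fixed time.

Our results concern linear systems with a known initial state, nondegenerate noise, two fault patterns, and timed convex tasks. The controllers also require full actuation, unconstrained inputs, and accurate full-state measurements under each pattern. The impossibility statements do not require these last three conditions. The contributions are as follows.

- We define conflict barrier functions and prove that one exists exactly when a satisfaction probability above 1/2 is achievable. Each such function gives an explicit randomized rule for resolving conflicts without a baseline.
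- When at least two dimensions are blind and the drift vanishes on them, we decide the question for any sequence of sub-tasks by a backward recursion of mean curvature flows.
- For arbitrary drift, we show that one blind dimension never creates a deadline. For two blind dimensions and a single target, we give a threshold that depends only on an area and a trace.
- We compute the optimal probability exactly for a scalar integrator that must stay in an interval.

Section II discusses earlier work, and Section III sets up the problem. Section IV proves the main results. Section V applies them to mobile robots, and Section VI concludes.

## II. Related Work

Exact state reconstruction under $s$ attacked sensors requires observability after any $2s$ sensors are removed [2], [3]. Estimators for noisy systems with enough redundancy appear in [4], [5]. Fault-tolerant control barrier functions [6], [1] use the same kind of redundancy through their baseline filters.

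Tan et al. [7] study safety when this redundancy is missing. Their model is noiseless, and their offline sufficient condition requires the safe set to leave the blind directions unconstrained. We treat tasks that do constrain those directions, in the presence of noise, and our conditions are necessary and sufficient.

Attacks that imitate nominal statistics are studied in [8], [9], and a continuous-time game between such an attack and a detector is solved in [10]. These works ask whether an attack can be told apart from normal operation. Here both hypotheses contain an adversary, and the controller must choose between them only when it can no longer serve both. Watermarking [11] hides part of the input from the adversary, which our model does not allow.

Our attack is a coupling of two Brownian motions. Couplings whose distance grows deterministically appear in [12] and are classified in [13]. For a ball, our attack uses the fastest of these. Martingale representations of mean curvature flow are due to [14], [15], and Lemma 5 below is a variant of them. The closest result in spirit is that of Larsson and Ruf [16], [17], who obtain a sharp horizon for relative arbitrage from a curvature flow. We also use the idea of averaging shifted value functions from Krylov [18]. What we add is the exact equivalence between control under sensor attacks and a martingale exit problem, the controller behind it, and the resulting deadlines.

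## III. Preliminaries and Problem Formulation

This section describes the model, recalls mean curvature flow, and states the problem.

### A. System Model

**Notations.** For a set $G$, we write $G-G=\{x-x':x,x'\in G\}$. The negative part of a symmetric matrix $H$ is $H^-\succeq0$. The pseudoinverse of $c$ is $c^\dagger$. The symbols $\nabla$ and $\nabla^2$ refer to space variables.

We use the linear case of the model in [1]:

$$dx_t=(Ax_t+Bu_t)\,dt+\sigma\,dW_t,\qquad dy_t=(cx_t+a_t)\,dt+\nu\,dV_t. \tag{1}$$

Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^q$, $y_0=0$, and $x_0$ is known. The processes $W,V$ are independent standard Brownian motions, and $\nu>0$ is a scalar. The matrix $\sigma$ is invertible. Replacing $x$ by $\sigma^{-1}x$, **we take $\sigma=I$**, and we measure lengths and areas in these coordinates.

The adversary first chooses one of two fault patterns $r_1,r_2\subseteq\{1,\dots,q\}$. It then injects any signal $a$ that is integrable in time, supported on that pattern, and adapted to a filtration in which $(W,V)$ is a Brownian motion. It may therefore know the whole past, including states and inputs.

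A policy computes $u$ causally from $y$, with no bound on $u$. It may toss coins at finitely many fixed times, using fresh random numbers that are independent of the past. We consider only policies whose closed loop has a pathwise unique solution.

Let $c_i$ be $c$ with the rows in $r_i$ deleted. Let $c_0$ be $c$ with the rows in $r_1\cup r_2$ deleted, taken to be the zero map if no row is left. The baseline filter of [1] uses $c_0$. Its *blind subspace* is the $A$-invariant subspace

$$N=\bigcap_{k\ge0}\ker(c_0A^k),\qquad d=\dim N.$$

**Assumption 1.** The matrices $B$, $c_1$, and $c_2$ have rank $n$.

### B. Mean Curvature Flow

Call $E\subset\mathbb R^d$ a *body* if it is nonempty, bounded, open, convex, and satisfies $E=-E$. We move its boundary inward at twice the sum of the principal curvatures. The boundary becomes smooth immediately and shrinks to a point, which is the origin by symmetry. We use these facts in the following form.

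**Proposition 1** ([19]–[21]; see also [16, Thm. 4.1] for $d=2$)**.** *Let $E$ be a body and $d\ge2$. The arrival time of the flow is a continuous function $\theta:\mathbb R^d\to[0,\infty)$ with the following properties.*

1. *$E=\{\theta>0\}$, and each set $\Phi_s(E):=\{\theta>s\}$, $s\ge0$, is a body or is empty.*
2. *On $E\setminus\{0\}$, the function $\theta$ is smooth, $\nabla\theta\neq0$, and*
$$2\,\mathrm{tr}(\Pi\,\nabla^2\theta)=-1, \tag{2}$$
*where $\Pi(z)$ is the orthogonal projection onto $\nabla\theta(z)^\perp$.*
3. *If $d=2$, then $\mathrm{area}\,\Phi_s(E)=\max\{\mathrm{area}\,E-4\pi s,\,0\}$.*

The maximum of $\theta$ is attained only at $0$. We call it the *extinction time* $T^*(E)$. A ball of radius $R$ has $T^*=R^2/(4(d-1))$. We set $\Phi_s(\emptyset)=\emptyset$.

### C. Timed Convex Tasks and Problem Formulation

Fix times $0=t_0<\dots<t_J=T$. Sub-task $j$ requires the state to stay in an open convex set $C_j$ during $[t_{j-1},t_j]$ and to lie in a target $G_j$ at time $t_j$:

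$$\varphi=\bigwedge_{j=1}^J\Big(\Box_{[t_{j-1},t_j]}(x\in C_j)\ \wedge\ \Box_{\{t_j\}}(x\in G_j)\Big). \tag{3}$$

Each $G_j$ is nonempty, bounded, open, and convex. We assume $x_0\in C_1$ and $G_j\subseteq C_j\cap C_{j+1}$, where $C_{J+1}=\mathbb R^n$. We evaluate predicates on the true state, whereas [1] evaluates them on beliefs.

Set $C(0)=C_1$, $C(t)=C_j$ for $t_{j-1}<t<t_j$, and $C(t_j)=G_j$ for $j\ge1$. Then $\varphi$ says that $x_t\in C(t)$ for all $t$. Define

$$D(t)=C(t)-C(t),\qquad \mathcal D=\{(t,z):z\in D(t)\}.$$

The graph of $C(\cdot)$ and the set $\mathcal D$ are relatively open in $[0,T]\times\mathbb R^n$. Moreover, $\mathcal D$ contains $[0,T]\times\{0\}$.

**Problem 1.** Determine when

$$P^*:=\sup_{\nu>0}\ \sup_{\text{policies}}\ \inf_{r_i,\,a}\ \mathbb P(\varphi)$$

exceeds $1/2$.

Equivalently, we ask when the requirement $\mathbb P(\varphi)\ge1-\epsilon$ of [1, Problem 1] can be met for some $\epsilon<1/2$, given sensors as accurate as we wish.

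## IV. Solution Approach

We first define a certificate for the adversary and one for the controller. We then show how each is used and that exactly one exists. Finally, we decide which one exists by mean curvature flow.

### A. Separating Martingales and Conflict Barrier Functions

**Definition 1 (Separating Martingale).** A continuous $\mathbb R^n$-valued martingale $M$ is *admissible* if $M_0=0$ and $d\langle M\rangle_t=\Sigma_t\,dt$ with $0\preceq\Sigma_t\preceq4I$. Its *gap* is

$$Z_t=\int_0^te^{A(t-s)}\,dM_s .$$

It is *separating* if, almost surely, $M$ takes values in $N$ and $Z_t\notin D(t)$ for some $t\le T$.

Integration by parts shows that $Z$ is a continuous function of the path of $M$.

**Definition 2 (Conflict Barrier Function).** A nonnegative $h\in C^3([0,T]\times\mathbb R^n)$ is a *conflict barrier function* if its support is a compact subset of $\mathcal D$, $h(0,0)>0$, and

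$$\partial_th+\nabla h^\top Az-2\,\mathrm{tr}\big[(\nabla^2h)^-\big]\ge0\quad\text{on }[0,T]\times\ker c_0. \tag{4}$$

We write $h_0=h(0,0)$ and $\Gamma=T\sup|\nabla h|^2$.

**Lemma 1.** *On a finite interval, the laws of admissible martingales form a weakly compact set. On an extension of the probability space, each admissible $M$ equals $W-W'$ for two standard Brownian motions in a common filtration.*

*Proof.* The Burkholder–Davis–Gundy inequality bounds $\mathbb E|M_t-M_s|^4$ by a fixed multiple of $|t-s|^2$. This gives tightness and uniform integrability of $|M_t|^2$. Admissibility means that $M$ is a martingale from $0$ and that $4|v|^2t-(v^\top M_t)^2$ is a submartingale for each $v$. Both properties pass to weak limits.

For the second claim, take an independent Brownian motion $W''$ and set

$$W,\ W'=\pm\tfrac12M+\int_0^{\cdot}(I-\Sigma_s/4)^{1/2}\,dW''_s .$$

Both are Brownian motions by Lévy's characterization. ∎

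A separating martingale yields an attack on each pattern.

**Lemma 2.** *Suppose a separating martingale exists. Then there are two attacks, one on each pattern, such that every policy has $\mathbb P(\varphi)\le1/2$ under at least one of them. This holds for every $\nu$, without Assumption 1.*

*Proof.* Take $W,W'$ from Lemma 1 and an independent $V$. Let $a_t$ equal $-cZ_t$ on the rows in $r_1$ and zero elsewhere, and put $a'_t=cZ_t+a_t$. Since $Z_t\in N$, we have $c_0Z_t=0$. Hence $a'$ is supported on $r_2$.

Let $(x,y,u)$ be the closed loop with noise $W$ and attack $a$, and let $x'=x-Z$. Then

$$dx'=(Ax'+Bu)\,dt+dW',\qquad cx'+a'=cx+a.$$

So $(x',y,u)$ is the closed loop with noise $W'$, attack $a'$, and the same coins. If both $x$ and $x'$ satisfy $\varphi$, then $Z_t\in D(t)$ for all $t$. Therefore

$$\mathbb P(x\models\varphi)+\mathbb P(x'\models\varphi)\le1+\mathbb P\big(Z_t\in D(t)\ \forall t\le T\big). \tag{5}$$

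The last probability is zero. ∎

Inequality (5) holds for every $N$-valued admissible martingale. The attacks are continuous in time. If the sets $C_j$ are bounded, stopping $M$ when $Z$ first leaves $D(\cdot)$ makes them bounded as well.

### B. Control Synthesis without a Baseline Filter

The controller serves both estimates while $h$ is positive at their gap, and it keeps a suspicion score for each. Inequality (4) forces the scores to total at least $h_0$ by the time a conflict occurs. The honest score, meanwhile, is nearly a centered martingale.

*Estimates.* Let $\dot{\bar x}=A\bar x+Bu$ with $\bar x_0=x_0$. Then $\xi=x-\bar x$ satisfies $d\xi=A\xi\,dt+dW$. Since $B$ has rank $n$, the controller can move $\bar x$ along any continuous piecewise linear path.

Fix a step $\delta=T/K\le1$. Put $\tilde y_t=y_t-\int_0^tc\bar x_s\,ds$, with $\tilde y_t=0$ for $t<0$, and

$$m_k=(\tilde y_{k\delta}-\tilde y_{k\delta-\sqrt\nu})/\sqrt\nu .$$

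Let $m_k^i$ consist of the entries of $m_k$ that correspond to the rows of $c_i$. For $i=1,2$, define

$$\hat\xi^i_k=c_0^\dagger m^0_k+(I-c_0^\dagger c_0)\,c_i^\dagger m^i_k,\qquad \Delta^i_k=\hat\xi^i_{k+1}-e^{A\delta}\hat\xi^i_k .$$

Under any attack, the gap $z_k=\hat\xi^1_k-\hat\xi^2_k$ lies in $\ker c_0$, and

$$z_0=0,\qquad z_{k+1}=e^{A\delta}z_k+v_k,\qquad v_k=\Delta^1_k-\Delta^2_k .$$

If the true pattern is $r_i$, the error $\zeta=\max_k|\hat\xi^i_k-\xi_{k\delta}|$ depends only on $(W,V)$. Indeed, $m^i_k$ is a moving average of $c_i\xi$ plus Gaussian noise of order $\nu^{3/4}$. Since $c_i^\dagger c_i=I$, we have $\zeta\to0$ in every $L^p$, $p<\infty$, as $\nu\to0$ with $\delta$ fixed.

*Margins.* Let $C^\eta(t)$ be the open set of points whose closed $\eta$-ball lies in $C(s)$ for all $s\in[0,T]$ with $|s-t|\le\eta$. The graph of $C(\cdot)$ is relatively open, and $[0,T]$ and the support of $h$ are compact. We can therefore fix $\eta>0$ such that $x_0\in C^\eta(0)$, every $C^\eta(t)$ is nonempty, and

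$$h(t,z)>0\ \Longrightarrow\ z\in C^\eta(t)-C^\eta(t). \tag{6}$$

We take $2\delta\le\eta$.

*Scores.* Suppose $h(k\delta,z_k)>0$, so that $z_k$ lies in a fixed bounded set. Evaluate all derivatives at $(k\delta,z_k)$. Taylor's theorem and the inequality $\delta|v|\le\delta^{3/2}+|v|^3$ give a constant $L$, depending only on $h$ and $A$, such that

$$\begin{aligned}h((k+1)\delta,z_{k+1})-h(k\delta,z_k)\ \ge\ &\delta(\partial_th+\nabla h^\top Az_k)+\nabla h^\top v_k+\tfrac12v_k^\top\nabla^2h\,v_k\\&-L\big(\delta^{3/2}+|\Delta_k^1|^3+|\Delta_k^2|^3\big).\end{aligned}\tag{7}$$

With $H_k=(\nabla^2h)^-$, define

$$s^i_k=(-1)^i\nabla h^\top\Delta^i_k+(\Delta^i_k)^\top H_k\Delta^i_k-\delta\,\mathrm{tr}H_k+L\big(\delta^{3/2}+|\Delta^i_k|^3\big).$$

As in the proof of Cantelli's inequality, we weight scores by a square:

$$\psi(s)=\tfrac12\big(1+\lambda(s-h_0/2)\big)^2,\qquad\lambda=\frac{2h_0}{h_0^2+4\Gamma}.$$

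**Algorithm 1.** Set $\mathcal I=\{1,2\}$, $S^1=S^2=0$, and $p_{-1}=x_0$. At each time $k\delta$, $k=0,\dots,K-1$, do the following.

1. If $k\ge1$ and $|\mathcal I|=2$, add $s^i_{k-1}$ to $S^i$ for $i=1,2$.
2. If $|\mathcal I|=2$ and $h(k\delta,z_k)=0$, declare a conflict. Remove one index from $\mathcal I$, choosing $i$ with probability $\psi(S^i)/(\psi(S^1)+\psi(S^2))$.
3. Choose $p_k$ such that $p_k+\hat\xi^i_k\in C^\eta(k\delta)$ for all $i\in\mathcal I$.
4. Move $\bar x$ linearly from $p_{k-1}$ to $p_k$ during $[k\delta,(k+1)\delta]$.

By the choice of $\eta$, the feasible set in step 3 is nonempty. It is also open, so $p_k$ can be chosen measurably.

**Lemma 3.** *Let Assumption 1 hold. Then $P^*\ge1/2$. If $h$ is a conflict barrier function, Algorithm 1 achieves*

$$\mathbb P(\varphi)\ge\frac{h_0^2+2\Gamma}{h_0^2+4\Gamma}-o(1)$$

*uniformly over patterns and attacks, as first $\nu\to0$ and then $\delta\to0$.*

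*Proof.* Let $r_i$ be the true pattern. We proceed in three steps.

*Step I: keeping $i$ suffices.* Let $\omega=\max_{|s-t|\le2\delta}|\xi_s-\xi_t|$. The event $\zeta+\omega\le\eta$ has probability $1-o(1)$. Suppose it occurs and $i$ is never removed. For $t\in[k\delta,(k+1)\delta]$, both $p_{k-1}+\xi_t$ and $p_k+\xi_t$ then lie in $C(t)$. The state $x_t$ is a convex combination of these points, so $\varphi$ holds.

The same argument applies to the policy that removes an index by a fair coin at time $0$, which needs no $h$. Hence $P^*\ge1/2$.

*Step II: the scores at a conflict.* We have

$$\tfrac12v_k^\top\nabla^2h\,v_k\ge-\tfrac12v_k^\top H_kv_k\ge-(\Delta^1_k)^\top H_k\Delta^1_k-(\Delta^2_k)^\top H_k\Delta^2_k .$$

Combining this with (7) and (4), before a conflict we get

$$h((k+1)\delta,z_{k+1})-h(k\delta,z_k)+s^1_k+s^2_k\ge0 .$$

Summing over $k$ gives $S^1+S^2\ge h_0$ at a conflict. Since $\frac12(1+b)^2\ge\frac12+b$ for all $b$, it follows that $\psi(S^1)+\psi(S^2)\ge1$. Thus step 2 is well defined, and

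$$\mathbb P(i\text{ is removed})\le\mathbb E\,\psi(S^i). \tag{8}$$

Here $S^i=\sum_{k<\tau}s^i_k$ is the final score. The stopping time $\tau$ is the step of the conflict, or $K-1$ if there is none.

*Step III: the honest score.* Let $\gamma_k=\xi_{(k+1)\delta}-e^{A\delta}\xi_{k\delta}$. This is a centered Gaussian vector with covariance $\delta I+O(\delta^2)$, independent of the past at time $k\delta$. The adversary influences the coefficients $\mathbf 1_{k<\tau}\nabla h$ and $\mathbf 1_{k<\tau}H_k$, but they are bounded and determined by that past.

Since $|\Delta_k^i-\gamma_k|=O(\zeta)$, replacing $\Delta^i_k$ by $\gamma_k$ changes $S^i$ by $o(1)$ in $L^2$, uniformly over attacks. After this replacement, the terms behave as follows.

- The linear terms form a martingale with mean zero and variance at most $\Gamma+O(\delta)$.
- The terms $\gamma_k^\top H_k\gamma_k-\delta\,\mathrm{tr}H_k$ sum to a martingale of variance $O(\delta)$ plus a remainder of size $O(\delta)$.
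- The remaining terms sum to $O(\sqrt\delta)$ in $L^2$.

Therefore

$$\mathbb E\,\psi(S^i)\le\tfrac12\big[(1-\lambda h_0/2)^2+\lambda^2\Gamma\big]+o(1)=\frac{2\Gamma}{h_0^2+4\Gamma}+o(1).$$

Together with (8) and Step I, this proves the lemma. ∎

### C. Necessity of Conflict Barrier Functions

We now show that one of the two certificates always exists.

**Lemma 4.** *If no separating martingale exists, then a conflict barrier function exists.*

*Proof.* Let $\mathcal D^c$ be the complement of $\mathcal D$ in $[0,T]\times\mathbb R^n$. For $k\ge1$, put

$$\chi_k(t,z)=\min\big\{1,\ (\mathrm{dist}((t,z),\mathcal D^c)-1/k)_+,\ (k-|z|)_+\big\},$$

$$\ell_k(z)=\min\{1,\ (|c_0z|-1/k)_+\}.$$

Extend $\chi_k$ to $t\in[-1,0]$ by $\chi_k(t,z)=\chi_k(0,z)$. For an admissible $M$ on $[0,T+1]$, write $Z^z_s=e^{As}z+Z_s$ and define

$$F_k(t,z,M)=\min_{0\le s\le T-t}\Big\{\chi_k(t+s,Z^z_s)+\int_0^s\ell_k(Z^z_{s'})\,ds'\Big\},$$

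$$w_k(t,z)=\inf_M\mathbb E\,F_k(t,z,M).$$

The functional $F_k$ is bounded, jointly continuous, uniformly Lipschitz in $z$, and nondecreasing in $k$. By Lemma 1, the infimum is attained and $w_k$ is continuous. Also, $0\le w_k\le\chi_k$.

*Step I: $w_k(0,0)>0$ for some $k$.* Suppose not, and let $M$ be a weak limit point of minimizers. By monotonicity and continuity, $F_k(0,0,M)=0$ for all $k$, almost surely. Thus there are times $s_k$ with $\chi_k(s_k,Z_{s_k})=0$ and $|c_0Z|\le1/k$ on $[0,s_k]$. Passing to a limit point of $(s_k)$, we find that $(t,Z_t)$ leaves $\mathcal D$ at a first time $\tau\le T$, and that $c_0Z=0$ on $[0,\tau]$.

Suppose $c_0A^lZ=0$ on $[0,\tau]$ for some $l\ge0$. Then

$$c_0A^lM_{t\wedge\tau}=-\int_0^{t\wedge\tau}c_0A^{l+1}Z_s\,ds .$$

A continuous martingale of finite variation is constant, so $c_0A^{l+1}Z=0$ on $[0,\tau]$. By induction, $Z$ lies in $N$ on $[0,\tau]$, and so does $M=Z-\int AZ\,ds$. Then $M$ stopped at $\tau$ is separating, a contradiction. We fix a $k$ with $w_k(0,0)>0$ and drop the subscript.

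*Step II: a dynamic programming inequality.* Let $\Pi$ be any fixed orthogonal projection, and let $dY=AY\,ds+2\Pi\,dW$ with $Y_0=z$. For $0\le s\le T-t$, we claim

$$w(t,z)\le\mathbb E\Big[w(t+s,Y_s)+\int_0^s\ell(Y_{s'})\,ds'\Big]. \tag{9}$$

To see this, use $M=2\Pi W$ until time $s$, continue with a nearly optimal martingale for $(t+s,Y_s)$, and omit the times before $s$ from the minimum in $F$. Because $F$ is uniformly Lipschitz in $z$, one continuation suffices for each cell of a fine countable partition of $\mathbb R^n$. The choice is therefore measurable.

*Step III: smoothing.* Let $\vartheta$ be a smooth probability density supported in $[-\varepsilon,0]\times\{|b|\le\varepsilon\}$. Define

$$h(t,z)=\iint w(t+r,\ z+e^{At}b)\,\vartheta(r,b)\,dr\,db .$$

A change of variables moves $(t,z)$ out of $w$ and into a smooth kernel, so $h$ is smooth. For small $\varepsilon$, its support is a compact subset of $\mathcal D$ and $h(0,0)>0$. For small $\varepsilon$ we also have $\ell(z+e^{At}b)=0$ whenever $z\in\ker c_0$, $t\in[0,T]$, and $|b|\le\varepsilon$.

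Shifting $Y_0$ by $e^{At}b$ shifts $Y_s$ by $e^{A(t+s)}b$. We may therefore apply (9) at $(t+r,z+e^{At}b)$ and average. For $z\in\ker c_0$ and $t<T$, this gives

$$h(t,z)\le\mathbb E\,h(t+s,Y_s)+o(s)\qquad\text{as }s\downarrow0 .$$

By Itô's formula, $\partial_th+\nabla h^\top Az+2\,\mathrm{tr}(\Pi\nabla^2h)\ge0$. Taking $\Pi$ to project onto the negative eigenspaces of $\nabla^2h(t,z)$ gives (4). The inequality extends to $t=T$ by continuity. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $\varphi$ have the form (3). Exactly one of the following holds.*

1. *A separating martingale exists, and $P^*=1/2$.*
2. *A conflict barrier function exists, and $P^*\ge(h_0^2+2\Gamma)/(h_0^2+4\Gamma)>1/2$.*

*Proof.* Lemma 4 shows that at least one certificate exists. Lemmas 2 and 3 give the stated conclusions about $P^*$, and these exclude each other. ∎

### D. Sharp Deadlines

It remains to decide when a separating martingale exists. The next lemma treats a single time interval.

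**Lemma 5.** *Let $E\subset\mathbb R^d$ be a body, $d\ge2$, and $\tau>0$. Consider continuous martingales $X$ on $[0,\tau]$ with $d\langle X\rangle=\Sigma\,dt$ and $\Sigma\preceq4I$.*

1. *For every $z\notin\Phi_\tau(E)$, there is such a martingale with $X_0=z$ and $X_\tau\notin E$ almost surely. Its law can be chosen measurably in $z$.*
2. *Let $X$ be any such martingale. Let $\Omega_0$ be an event of positive probability, determined at time $0$, on which $X_0\in\Phi_\tau(E)$. Then with positive probability, $\Omega_0$ occurs and $X_t\in E$ for all $t\le\tau$.*

*Proof.* 1) If $z\notin E$, keep $X$ constant. If $z\in E\setminus\{0\}$, solve $dX=2\Pi(X)\,dW$ with $\Pi$ as in Proposition 1. The coefficient is locally Lipschitz on $E\setminus\{0\}$. Since $\Pi\nabla\theta=0$, Itô's formula and (2) give

$$\theta(X_t)=\theta(z)-t .$$

The sets $\{\varepsilon\le\theta\le\theta(z)\}$ are compact in $E\setminus\{0\}$. The solution therefore exists until time $\theta(z)\le\tau$, when it converges to a point of $\partial E$. We stop it there. These strong solutions depend measurably on $z$.

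If $z=0$, then $\theta\le\tau$ everywhere. By Lemma 1, we can take a weak limit of the martingales started at nonzero points tending to $0$. The condition $X_\tau\notin E$ is closed, so it holds in the limit.

2) Choose $\varepsilon>0$ such that $\Omega_1=\Omega_0\cap\{\theta(X_0)>\tau+3\varepsilon\}$ has positive probability. Put

$$\rho(t,z)=\theta(z)-(\tau-t)-\varepsilon .$$

Let $f$ be a nondecreasing $C^2$ function that equals $\rho_+^3$ for $\rho\le\varepsilon/2$ and is constant for $\rho\ge\varepsilon$. On the strip $0\le\rho\le\varepsilon$ we have $\varepsilon\le\theta\le\tau+2\varepsilon<\theta(0)$, so $z$ ranges over a compact subset of $E\setminus\{0\}$. Hence $g=f\circ\rho$ is $C^2$ with bounded derivatives. The drift of $g(t,X_t)$ vanishes outside the strip, and inside it equals

$$f'(\rho)\big(1+\tfrac12\mathrm{tr}(\Sigma\nabla^2\theta)\big)+\tfrac12f''(\rho)\,\nabla\theta^\top\Sigma\nabla\theta .$$

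Let $\mathbf n=\nabla\theta/|\nabla\theta|$ and $\beta=(\mathbf n^\top\Sigma\mathbf n)^{1/2}$, so that $|\Sigma\mathbf n|\le2\beta$. Convexity of the superlevel sets of $\theta$ gives $\Pi\nabla^2\theta\,\Pi\preceq0$. By (2),

$$\mathrm{tr}(\Sigma\,\Pi\nabla^2\theta\,\Pi)\ge4\,\mathrm{tr}(\Pi\nabla^2\theta)=-2 .$$

Each remaining term of $\mathrm{tr}(\Sigma\nabla^2\theta)$ contains the factor $\Sigma\mathbf n$ and is $O(\beta)$. So there are constants $L_1,L_2>0$ such that, for $0\le\rho\le\varepsilon/2$, the drift is at least

$$-L_1\rho^2\beta+L_2\rho\beta^2\ \ge\ -\frac{L_1^2}{4L_2}\rho^3 .$$

For $\rho\ge\varepsilon/2$, the drift is bounded and $g$ is bounded away from zero. Thus the drift is at least $-\kappa g$ everywhere, for some constant $\kappa$.

It follows that $e^{\kappa t}g(t,X_t)$, stopped at its first zero, is a bounded submartingale. It starts positive on $\Omega_1$, so it stays positive on a subset of $\Omega_1$ of positive probability. Finally, $g(t,X_t)>0$ implies $X_t\in E$. ∎

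We apply this lemma to the sub-tasks in reverse order.

**Theorem 2.** *Let Assumption 1 hold, let $d\ge2$, and suppose $Az=0$ for all $z\in N$. For the task (3), put $D_0=N$ and $D_j=(G_j-G_j)\cap N$ for $j\ge1$. Define*

$$E_J=D_J,\qquad E_{j-1}=D_{j-1}\cap\Phi_{t_j-t_{j-1}}(E_j),$$

*where the flow takes place in $N$. Then $P^*>1/2$ if $E_0\ne\emptyset$, and $P^*=1/2$ otherwise.*

*Proof.* Each $E_j$ is a body or is empty. For an $N$-valued admissible martingale, we have $Z=M$.

*Case I: $E_0\neq\emptyset$.* Then $Z_0=0\in E_0$. Take any $N$-valued admissible martingale and apply Lemma 5(2) on successive intervals. With positive probability, $Z_t\in E_j$ throughout $[t_{j-1},t_j]$ for every $j$. Since $E_j\subseteq D_j\subseteq D(t)$ for $t\in(t_{j-1},t_j]$, the martingale is not separating.

*Case II: $E_0=\emptyset$.* Then $Z_0\notin E_0$, and we build $Z$ one interval at a time. Suppose $Z_{t_{j-1}}\notin E_{j-1}$. If $Z_{t_{j-1}}\notin D_{j-1}$, separation has occurred, and we keep $Z$ constant from then on. Otherwise $Z_{t_{j-1}}\notin\Phi_{t_j-t_{j-1}}(E_j)$, and Lemma 5(1) continues $Z$ so that $Z_{t_j}\notin E_j$. Since $E_J=D_J$, the result is separating.

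In both cases, Theorem 1 completes the proof. ∎

Taking $J=1$ and $C_1=G_1=G$ gives the deadline for safety.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\varphi=\Box_{[0,T]}(x\in G)$, where $G\ni x_0$ is bounded, open, and convex. Then $P^*>1/2$ for $T<T^*((G-G)\cap N)$, and $P^*=1/2$ for all other $T$.*

In low blind dimension, the condition on $A$ can be removed.

**Theorem 3.** *Let Assumption 1 hold, and let $A$ be arbitrary.*

1. *If $d\le1$, then $P^*>1/2$ for every task of the form (3).*
2. *Let $d=2$ and $\alpha=\mathrm{tr}(A|_N)$. Let $\varphi$ require only that $x_T\in G$, where $G$ is nonempty, bounded, open, and convex. Then $P^*>1/2$ if*
$$\mathrm{area}\big((G-G)\cap N\big)>4\pi\int_0^Te^{\alpha s}\,ds, \tag{10}$$
*and $P^*=1/2$ otherwise.*

*Proof.* By Theorem 1, it suffices to decide whether a separating martingale exists.

1) If $d=0$, then $Z=0$. If $d=1$, then $A$ acts on $N$ as a scalar $\alpha$, and $e^{-\alpha t}Z_t$ is a scalar martingale with bounded quadratic variation. It is thus a Brownian motion run for a bounded time, so it stays in any given neighborhood of $0$ with positive probability. Since $\mathcal D$ contains a neighborhood of $[0,T]\times\{0\}$, no martingale is separating.

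2) Identify $N$ with $\mathbb R^2$. Put $E=(G-G)\cap N$ and $F_t=e^{A(T-t)}|_N$. The right side of (10) equals $\Lambda:=4\pi\int_0^T\det F_t\,dt$.

The substitution $X_t=F_tZ_t=\int_0^tF_s\,dM_s$ identifies the $N$-valued admissible martingales with the continuous martingales satisfying

$$X_0=0,\qquad d\langle X\rangle_t\preceq4F_tF_t^\top dt. \tag{11}$$

Separation means that $X_T\notin E$ almost surely.

Fix $\kappa>1$. Choose $0=s_0<\dots<s_m=T$ so fine that

$$\kappa^{-1}F_tF_t^\top\preceq F_{s_l}F_{s_l}^\top\preceq\kappa F_tF_t^\top\qquad\text{for }t\in[s_{l-1},s_l].$$

For either choice of sign, let $Q_l=\kappa^{\pm1/2}F_{s_l}$ and define

$$E^\pm_m=E,\qquad E^\pm_{l-1}=Q_l\,\Phi_{s_l-s_{l-1}}\big(Q_l^{-1}E_l^\pm\big).$$

By Proposition 1, step $l$ removes area $4\pi(s_l-s_{l-1})\det Q_l$, until the set is empty. These amounts sum to a number between $\kappa^{-2}\Lambda$ and $\kappa^2\Lambda$.

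*Case I: $\mathrm{area}\,E>\Lambda$.* For $\kappa$ near $1$, the set $E_0^+$ is nonempty and so contains $0$. With the plus sign, $F_tF_t^\top\preceq Q_lQ_l^\top$ on the $l$-th interval. For any $X$ satisfying (11), Lemma 5(2) therefore applies to $Q_l^{-1}X$ on each interval. This gives $\mathbb P(X_T\in E)>0$.

*Case II: $\mathrm{area}\,E<\Lambda$.* For $\kappa$ near $1$, the set $E_0^-$ is empty. With the minus sign, $Q_lQ_l^\top\preceq F_tF_t^\top$ on the $l$-th interval. Concatenating the martingales of Lemma 5(1), multiplied by $Q_l$, gives an $X$ that satisfies (11) and has $X_{s_l}\notin E_l^-$ for all $l$. It is separating.

*Case III: $\mathrm{area}\,E=\Lambda$.* Apply Case II to the open sets $(1-1/k)E$, which increase to $E$. By Lemma 1, the resulting martingales have a weak limit point. Its terminal value almost surely avoids each of these sets, and hence avoids $E$. ∎

**Remark 1.** Detectability of $(A,c_0)$ does not decide whether a deadline exists. With two stable blind modes, (10) still fails in finite time if the area is below $4\pi/|\alpha|$. Conversely, if $\alpha<0$ and the area is at least $4\pi/|\alpha|$, then (10) holds for every $T$, even when one blind mode is unstable.

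## V. Case Study

Consider a robot $dx=u\,dt+\sigma\,dW$ with scalar $\sigma>0$. It carries two position receivers, either of which may be spoofed. Assumption 1 holds, and $N$ is the whole space. Lengths in this section are in the original units.

### A. A Robot on a Line

On a line there is no deadline, and the optimal probability has a closed form.

**Proposition 2.** *Let $n=1$, $|x_0|<R$, and $\varphi=\Box_{[0,T]}(|x|<R)$. Then*

$$P^*=\tfrac12+\tfrac12\,\mathbb P\Big(\max_{t\le T}|\sigma W_t|<R\Big).$$

*Proof.* Rescale so that $\sigma=1$. The upper bound is (5) for the mirror attack $W'=-W$.

For the lower bound, fix $0<R'<R$ and $T'>T$. Let $f$ be $4R'$-periodic, equal to $0$ on $(-R',R')$ and to $1$ on $(R',3R')$. Put $U(t,x)=\mathbb Ef(x+W_{T'-t})$. Then $U$ is Lipschitz in $x$, uniformly for $t\le T$. For $t<T'$,

$$U(t,x)+U(t,x\pm2R')=1,\qquad U(t,\pm R')=\tfrac12 .$$

Optional stopping gives $U(0,0)=\frac12\mathbb P(\max_{t\le T'}|W_t|\ge R')$.

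Run Algorithm 1 with $\eta<\min\{R-R',R-|x_0|\}$, replacing steps 1 and 2 by the following rule while $|\mathcal I|=2$.

- If some $|\Delta^i_{k-1}|>\delta^{1/3}$, remove one such $i$.
- Otherwise, if $|z_k|\ge2R'$, remove one index, choosing $i$ with probability proportional to $U(k\delta,\hat\xi^i_k)$.

The first rule removes the honest index with probability $o(1)$. When the second rule applies, $|z_k|\le2R'+2\delta^{1/3}$, so the two weights sum to at least $1-o(1)$. With $\tau$ defined as in Lemma 3, the honest index is therefore removed with probability at most

$$\mathbb E\,U(\tau\delta,W_{\tau\delta})+o(1)=U(0,0)+o(1).$$

Apply Step I of Lemma 3, and let $R'\uparrow R$ and $T'\downarrow T$. ∎

### B. A Robot in the Plane

By Corollary 1 and Proposition 1, the deadline for staying in a bounded open convex set $G\subset\mathbb R^2$ is

$$\frac{\mathrm{area}(G-G)}{4\pi\sigma^2}. \tag{12}$$

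| Safe set $G$ | Deadline |
|---|---|
| Disc of radius $R$ | $R^2/\sigma^2$ |
| Centrally symmetric set | $\mathrm{area}(G)/(\pi\sigma^2)$ |
| Triangle | $3\,\mathrm{area}(G)/(2\pi\sigma^2)$ |

For a given area, the last two rows are the extremes, by the Brunn–Minkowski and Rogers–Shephard [22] inequalities.

For the square $(-R,R)^2$, the deadline is $4R^2/(\pi\sigma^2)$. At that horizon, Proposition 2 gives about $0.632$ for one coordinate alone. The mirror attack, which is optimal on the line, gives through (5) only the bound $0.535$ for the square. The true value is exactly $1/2$.

Sub-tasks cannot be assessed separately. Take $C_1=C_2=\mathbb R^2$ and the crossed targets

$$G_1=(-l,l)\times(-b,b),\qquad G_2=(-b,b)\times(-l,l),\qquad l>b.$$

Each sub-task alone has $P^*>1/2$ once $4lb>\pi\sigma^2t_2$. For their conjunction, $E_1$ lies in a square of side $4b$. So $P^*=1/2$ whenever $4b^2\le\pi\sigma^2t_1$, however large $l$ is.

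The impossibility also applies to the wheeled robots of [1], provided both position patterns $\{1,3\}$ and $\{2,4\}$ are admitted and the position noise is $\sigma\,dW$, independent of the other noises. Shifting the position changes neither the drift nor the remaining sensor readings, so the proof of Lemma 2 carries over. Such a robot cannot be kept in $G$ with worst-case probability above $1/2$ over any horizon at least (12). We do not claim the converse for this nonlinear model.

## VI. Conclusion

We asked when a conflict between two filters can be resolved better than by chance if the baseline filter is blind. For linear systems under Assumption 1, timed convex tasks, and arbitrarily accurate sensors, this is possible exactly when a conflict barrier function exists. One blind dimension always admits such a function. Two or more drift-free blind dimensions impose a sharp deadline given by mean curvature flow, and for a single target with two blind dimensions we obtained an area formula under any drift. The impossibility results hold for every family of fault patterns that contains the two considered. We have not determined the exact probability before the deadline in dimension two or more, nor the thresholds for nonconvex tasks or larger families of patterns.

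## References

[1] L. Niu, Z. Li, and A. Clark, "Abstraction-free control synthesis to satisfy temporal logic constraints under sensor faults and attacks," arXiv preprint, Aug. 2022.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462.

[5] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," arXiv:1903.05698.

[6] A. Clark, Z. Li, and H. Zhang, "Control barrier functions for safe CPS under sensor faults and attacks," *IEEE Conf. Decision and Control*, 2020.

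[7] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," arXiv:2409.08413.

[8] C.-Z. Bai and V. Gupta, "On Kalman filtering in the presence of a compromised sensor: Fundamental performance bounds," *American Control Conf.*, 2014.

[9] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217.

[10] T. Tanaka, K. Sawada, Y. Watanabe, and M. Iwamoto, "Covert vehicle misguidance and its detection: A hypothesis testing game over continuous-time dynamics," arXiv:2409.05185.

[11] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," arXiv:1606.08741.

[12] I. Benjamini, K. Burdzy, and Z.-Q. Chen, "Shy couplings," arXiv:math/0509458.

[13] M. N. Pascu and I. Popescu, "Couplings of Brownian motions of deterministic distance in model spaces of constant curvature," arXiv:1507.05202.

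[14] R. Buckdahn, P. Cardaliaguet, and M. Quincampoix, "A representation formula for the mean curvature motion," *SIAM J. Math. Anal.*, vol. 33, 2001.

[15] H. M. Soner and N. Touzi, "A stochastic representation for mean curvature type geometric flows," *Ann. Probab.*, vol. 31, 2003.

[16] M. Larsson and J. Ruf, "Relative arbitrage: Sharp time horizons and motion by curvature," arXiv:2003.13601.

[17] M. Larsson and J. Ruf, "Minimum curvature flow and martingale exit times," arXiv:2003.13611.

[18] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, 2000.

[19] M. Gage and R. S. Hamilton, "The heat equation shrinking convex plane curves," *J. Differential Geom.*, vol. 23, 1986.

[20] G. Huisken, "Flow by mean curvature of convex surfaces into spheres," *J. Differential Geom.*, vol. 20, 1984.

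[21] L. C. Evans and J. Spruck, "Motion of level sets by mean curvature," Part I, *J. Differential Geom.*, vol. 33, 1991, Sec. 7; Part III, *J. Geom. Anal.*, vol. 2, 1992, Thm. 5.5.

[22] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, 1957.
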